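# A short convergence proof for the extrapolated subgradient projection algorithm for the multiple-sets split feasibility problem

Claude

*Autonomous unpublished manuscript*

*Abstract.* We give a short proof of the convergence theorem of Dang and Gao for their simultaneous subgradient projection algorithm with two extrapolated factors. The problem is assumed to be consistent and finite dimensional, with a nonzero matrix and with sets that are sublevel sets of finite convex functions. The proof consists of one distance estimate and a one-line reflection inequality, and it uses neither the formula for a subgradient projection nor a bound on the subgradients. It applies to every relaxation parameter $0<s<1$. This interval contains the original one and cannot be enlarged in general.

*Keywords:* multiple-sets split feasibility problem; subgradient projection; extrapolation; Fejér monotonicity

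*MSC 2010:* 90C25, 90C30

## 1. Introduction

Let $A$ be a nonzero real $M\times N$ matrix, and let $c_1,\dots,c_t\colon\mathbb R^N\to\mathbb R$ and $q_1,\dots,q_r\colon\mathbb R^M\to\mathbb R$ be convex. Put $C_i=\{x\mid c_i(x)\le0\}$ and $Q_j=\{y\mid q_j(y)\le 0\}$. The multiple-sets split feasibility problem (MSSFP) asks for a point $x$ with

$$x\in C=\bigcap_{i=1}^tC_i,\qquad Ax\in Q=\bigcap_{j=1}^rQ_j.\tag{1.1}$$

The case $t=r=1$ goes back to Censor and Elfving [7], and the general problem to Censor et al. [8]. Byrne's CQ algorithm [3] and the method of [8] project onto the sets themselves. Yang [15] and Censor, Motova and Segal [9] project instead onto halfspaces built from subgradients.

Dang and Gao [11] combined the method of [9] with the extrapolation of Pierra [12] and Combettes [10], using one extrapolated factor in each space. Write $\varrho=\varrho(A^{\mathrm T}A)>0$ for the spectral radius of $A^{\mathrm T}A$. Their main result [11, Theorem 3.1] states that the iterates converge to a solution if (1.1) is solvable, the subgradients are uniformly bounded, and the relaxation parameter satisfies

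$$0<s<2\min\Big\{\frac{\varrho}{1+\varrho},\frac1{1+\varrho}\Big\}.\tag{1.2}$$

Tang, Zhu and Yu [14] later studied related methods whose step sizes do not involve $\varrho$.

The proof in [11] expands the squared distance to a solution into six terms and treats three cases. It then bounds the denominators of the extrapolated factors, and finishes with the projection formula and the bound on the subgradients.

The shortest alternative we know is to assemble results on cutter operators [4], [5], [6], although we have not seen this written out for the present algorithm. One shows that subgradient projections are fixed-point closed cutters. One then carries both properties through extrapolated averaging, the Landweber transform and a convex combination, and applies an Opial-type theorem. On this route, fixed-point closedness again comes from the projection formula and the boundedness of subgradients on bounded sets; see [2, Lemma 5.1] and [6, Example 2.10].

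In this paper both arguments are replaced by two inequalities. The first controls the whole step by a single scalar. It is a compressed form of the classical Fejér estimate [1], [10], [12]. The second says that reflecting a subgradient projection through the current point gives a point where the constraint function is at least twice its current value. With it, continuity alone shows that accumulation points are feasible. We have not found this inequality used in the literature, but it is a variant of the usual way of bounding a subgradient by a nearby function value.

The proof covers every $0<s<1$ and needs no assumption on the subgradients. Both extensions can also be obtained from the operator theory above, since in finite dimensions subgradients are bounded on bounded sets [13, Theorem 24.7]. Our contribution is the proof.

Section 2 contains the reflection inequality. Section 3 states the algorithm and proves its convergence. Section 4 gives two examples on the range of $s$, and Section 5 compares the proof with the earlier ones.

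## 2. Preliminaries

We use three textbook facts. First, if $S$ is nonempty, closed and convex, then the projection $P_S$ satisfies $\langle x-P_S(x),z-P_S(x)\rangle\le0$ for all $z\in S$. Equivalently,

$$\langle z-x,P_S(x)-x\rangle\ge\|P_S(x)-x\|^2,\qquad z\in S.\tag{2.1}$$

Second, $\|A^{\mathrm T}y\|^2\le\varrho\|y\|^2$ for all $y$. Third, a convex function $f\colon\mathbb R^n\to\mathbb R$ is continuous and has a subgradient at every point [13, Corollary 10.1.1, Theorem 23.4].

**Definition 2.1.** A vector $\xi$ is a subgradient of $f$ at $x$, written $\xi\in\partial f(x)$, if $f(y)\ge f(x)+\langle\xi,y-x\rangle$ for all $y$. For such a vector we set

$$H(f,x,\xi)=\{y\mid f(x)+\langle\xi,y-x\rangle\le0\}.$$

Directly from the definition, $H(f,x,\xi)$ is closed and convex and contains $\{y\mid f(y)\le0\}$. It contains $x$ if and only if $f(x)\le0$.

**Lemma 2.1** (reflection inequality). *If $\xi\in\partial f(x)$ and $x+e\in H(f,x,\xi)$, then*

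$$2f(x)\le f(x-e).$$

*Proof.* The hypothesis says that $-\langle\xi,e\rangle\ge f(x)$. Hence $f(x-e)\ge f(x)-\langle\xi,e\rangle\ge2f(x)$. ∎

## 3. The extrapolated algorithm and its convergence

The following is Algorithm 3.1 of [11], with names given to the sums that occur in it.

**Algorithm 3.1.** Fix $x^0\in\mathbb R^N$, a parameter $s$, and weights $\alpha_i,\beta_j>0$ with $\sum_i\alpha_i+\sum_j\beta_j=1$. Given $x^k$, choose any $\gamma^{i,k}\in\partial c_i(x^k)$ and $\eta^{j,k}\in\partial q_j(Ax^k)$, and put

$$
\begin{aligned}
C_{i,k}&=H(c_i,x^k,\gamma^{i,k}), & Q_{j,k}&=H(q_j,Ax^k,\eta^{j,k}),\\
e_i^k&=P_{C_{i,k}}(x^k)-x^k, & h_j^k&=P_{Q_{j,k}}(Ax^k)-Ax^k,\\
u^k&=\textstyle\sum_i\alpha_ie_i^k, & v^k&=\textstyle\sum_j\beta_jh_j^k,\\
a_k&=\textstyle\sum_i\alpha_i\|e_i^k\|^2, & b_k&=\textstyle\sum_j\beta_j\|h_j^k\|^2.
\end{aligned}
$$

Let $\lambda_k=a_k/\|u^k\|^2$ if $x^k\notin C$, and $\lambda_k=1$ otherwise. Let $m_k=b_k/\|v^k\|^2$ if $Ax^k\notin Q$, and $m_k=1$ otherwise. The next iterate is

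$$x^{k+1}=x^k+sd^k,\qquad d^k=\lambda_ku^k+\frac{m_k}{\varrho}A^{\mathrm T}v^k.\tag{3.1}$$

**Theorem 3.1.** *Suppose that (1.1) has a solution and that $0<s<1$. Then Algorithm 3.1 is well defined, and $\{x^k\}$ converges to a solution of (1.1).*

The two fractions in (1.2) add up to $1$, so (1.2) implies $0<s<1$. Thus Theorem 3.1 contains [11, Theorem 3.1].

*Proof.* Let $z$ be any solution. Since $z\in C_{i,k}$ and $Az\in Q_{j,k}$, the projections exist, and weighted sums of (2.1) give

$$\langle z-x^k,u^k\rangle\ge a_k,\qquad\langle z-x^k,A^{\mathrm T}v^k\rangle=\langle Az-Ax^k,v^k\rangle\ge b_k.\tag{3.2}$$

If $x^k\in C$, then every $e_i^k$ is zero. Otherwise $a_k>0$, so $u^k\ne0$ by (3.2). Moreover, $\|u^k\|^2\le a_k$ by the Cauchy–Schwarz inequality, as $\sum_i\alpha_i\le1$. The same reasoning applies to $v^k$ and $b_k$. So the factors are always defined, and

$$\lambda_k\|u^k\|^2=a_k,\qquad m_k\|v^k\|^2=b_k,\qquad\lambda_k,m_k\ge1.\tag{3.3}$$

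Put $E_k=\lambda_ka_k+m_kb_k/\varrho$. By (3.2) and (3.3),

$$\langle z-x^k,d^k\rangle\ge E_k,\qquad\|d^k\|^2\le2\lambda_k^2\|u^k\|^2+\frac{2m_k^2}{\varrho}\|v^k\|^2=2E_k.$$

Therefore

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-2s(1-s)E_k.\tag{3.4}$$

Hence $\{x^k\}$ is bounded and $E_k\to0$. Since $E_k\ge a_k+b_k/\varrho$, all the $e_i^k$ and $h_j^k$ tend to $0$.

Let $x^*$ be the limit of a subsequence of $\{x^k\}$. By Lemma 2.1,

$$2c_i(x^k)\le c_i(x^k-e_i^k),\qquad2q_j(Ax^k)\le q_j(Ax^k-h_j^k).$$

Passing to the limit along the subsequence gives $2c_i(x^*)\le c_i(x^*)$ and $2q_j(Ax^*)\le q_j(Ax^*)$ for all $i$ and $j$. That is, $x^*$ solves (1.1). By (3.4) with $z=x^*$, the sequence $\|x^k-x^*\|$ is nonincreasing. It has a subsequence tending to $0$, so $x^k\to x^*$. ∎

## 4. Examples

**Example 4.1.** The interval $0<s<1$ is sharp for every value of $\varrho$. Take $N=M=t=r=1$, $Ax=\sqrt\varrho\,x$ and $c_1=q_1=|\cdot|$. The only solution is $0$, and all subgradients lie in $[-1,1]$. When $x^k\ne0$, both projections equal $0$, so $\lambda_ku^k=-x^k$ and $m_kv^k=-\sqrt\varrho\,x^k$. Then (3.1) becomes

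$$x^{k+1}=(1-2s)x^k.$$

For $x^0\neq0$, the iterates converge to the solution if and only if $0<s<1$.

**Example 4.2.** The matrix of [11, Example 4.1] has the row $(2,-1,0,-3,5)$, so $\varrho\ge39$. Condition (1.2) then forces $s<1/20$. That problem has the solution $x=0$, so Theorem 3.1 gives convergence for all $0<s<1$.

## 5. Concluding remarks

Three things make the proof short.

1. The relations (3.3) hold on both branches of the definitions of $\lambda_k$ and $m_k$. The three cases of [11] therefore merge into (3.4), and the bound $\lambda_k,m_k\ge1$ replaces the estimates of the denominators.

2. The two summands $p,w$ of $d^k$ are treated alike, through $\|p+w\|^2\le2\|p\|^2+2\|w\|^2$. The calculation in [11] amounts to using $2\langle p,w\rangle\le\varrho^{-1}\|p\|^2+\varrho\|w\|^2$, which is the source of the restriction (1.2). Estimating $d^k$ directly also removes the need for intermediate operators and their preservation theorems.

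3. Lemma 2.1 eliminates the subgradient before any limit is taken. The projection formula and the boundedness of subgradients, which enter both [11] and the operator route, are never needed.
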